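# How the Tracking Error of the FFLS-Based Diffusion Adaptive Filter Grows with the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion forgetting factor least squares (FFLS) filter of Gan, Xie, Liu and Lü has a tracking error bounded by a constant times the size of the noise and the parameter drift. We determine how this constant, the gain, depends on the number $n$ of sensors when the excitation and moment constants are fixed. Suppose that the forgetting factor $\alpha$ exceeds a level set by the excitation and the moment order alone. Over undirected networks whose nontrivial eigenvalues have modulus at most $\rho<1$, the worst-case gain is $n^\kappa$ up to a polylogarithmic factor, where
$$\kappa=\frac14\left(\frac{\operatorname{arccosh}(1/(\alpha\rho))}{\operatorname{arccosh}(1/\rho)}-1\right).$$
For bounded signals in the same setting, the worst-case mean-square error per sensor stays bounded as $n$ grows if $\alpha>\rho^2/(4-3\rho^2)$, and does not if $\alpha$ is below this value. We also find the corresponding threshold for Markovian switching balanced digraphs with prescribed contraction factors. Finally, on bounded-degree expanders, the best $n$-dependent choice of $\alpha$ gives a gain of exact order $\log n/\log\log n$. The regressors need not be independent or stationary.

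## I. Introduction

Distributed adaptive filters are intended for networks too large to be served by a fusion center. Stability on each fixed network is therefore only a first requirement. One also needs to know whether the accuracy survives when sensors are added and the average quality of the data stays the same.

For a single sensor, Guo [2] proved stability of FFLS under a conditional excitation condition. Mateos and Giannakis [3] analyzed a distributed recursive least squares algorithm with white regressors. Local averaging of information matrices was studied by Battistelli and Chisci [4] for state estimation, and by Xie, Zhang and Guo [5] for least squares. Xie and Guo [7] treated diffusion least mean squares (LMS) under a cooperative excitation condition. Under that condition, Gan, Xie, Liu and Lü [1] proved an $L_p$ tracking bound for diffusion FFLS, and they also considered Markovian switching digraphs. Their paper is our starting point.

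The proof in [1] uses the smallest entry $a_{\min}$ of a power of the weight matrix. Since $a_{\min}\le1/n$, its hypothesis forces $1-\alpha=O(n^{-2})$. We shall see that the gain is then at least of order $n^2$. The recent least squares analysis in [6] also relies on entrywise bounds that vanish as $n$ grows. For LMS, in contrast, Gan, Chen and Wang [8] obtain mean-square bounds, under martingale difference disturbances, that involve the graph only through its spectral gap. This suggests trying to replace $a_{\min}$ by a spectral gap in [1] and so obtain a gain independent of $n$.

We show that this is impossible, and we determine what can be obtained instead. The obstruction is that information is discounted whenever it crosses a link. Deep inside a poorly excited region, the information matrix is exponentially small in the depth, so a weak local measurement receives too much weight. A spectral gap makes the fraction of such sensors exponentially small in the depth as well. Our results compute the worst possible balance between these two rates.

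The contributions are as follows. Throughout, the excitation and moment constants do not depend on $n$.

- Under the assumptions of [1] on the signals, its graph-dependent condition on $\alpha$ is replaced by $\alpha>\lambda^{1/(2ph)}$, where $\lambda$ and $h$ are the excitation constants. In this range we find the exact growth exponent $\kappa$ of the worst-case gain over undirected networks with spectral bound $\rho$ (Theorem 4.1).
- We find the critical forgetting factor for size-independent moments of the matrices $P_{t,i}$ and, for bounded signals, of the errors (Theorem 4.2). Theorem 5.1 does the same for Markovian switching balanced digraphs with prescribed contraction factors. Both theorems assume a graph-independent lower bound on $\alpha$ of the above kind.
- On a network of bounded degree, no choice of weights and common forgetting factor gives a gain of smaller order than $\log n/\log\log n$. On undirected expanders this order is attained (Theorem 4.3).

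We are not aware of earlier lower bounds in terms of network size for this filter. The main tool is a negative moment inequality for supersolutions of a reversible Markov chain (Lemma 4.4). Its symmetrization step belongs to the Stroock–Varopoulos family of inequalities, extended to negative exponents in [9]. Combining symmetrization with convexity, so that regular trees become extremal, is an idea from the entropy bound of Gouëzel, Mathéus and Maucourant [10], who build on work of Ledrappier.

Section II fixes the notation and the model, and Section III recalls the algorithm. Sections IV and V treat fixed undirected graphs and switching digraphs. Section VI lists what remains open.

## II. Problem Formulation

### A. Matrix theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$.

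Let $\mathcal V=\{1,\dots,n\}$, and put $\pi(D)=\#D/n$ for $D\subset\mathcal V$. For a family $x=(x_i)_{i\in\mathcal V}$ of scalars, vectors or matrices, set
$$\langle x\rangle=\frac1n\sum_i x_i,\qquad |x|_s=\Big(\frac1n\sum_i\|x_i\|^s\Big)^{1/s},\qquad |x|_\infty=\max_i\|x_i\|.$$
Products, norms and inequalities of families are understood sensor by sensor. An $n\times n$ matrix $A=[a_{ij}]$ acts on families by $(Ax)_i=\sum_ja_{ij}x_j$.

We use the Golden–Thompson inequality [14]: $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for real symmetric $X,Y$.

### B. Graph theory

A network is a nonnegative matrix $A$ with row sums one, where $a_{ij}$ is the weight that sensor $i$ gives to sensor $j$. Its *degree* is the largest number of nonzero entries in a row. It is *balanced* if it is doubly stochastic, and *undirected* if it is symmetric. A balanced matrix does not increase $|\cdot|_s$ for $s\ge1$.

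Let $J$ be the matrix with all entries $1/n$. For $\rho\in(0,1)$, define
$$\mathcal U_n(\rho)=\{A\text{ undirected}:\ \|A-J\|\le\rho\}.$$

Friedman [12] proved that, for even $d\ge4$ and $\varepsilon>0$, the $d$-regular multigraph formed from $d/2$ random permutations has all nontrivial eigenvalues of modulus at most $2\sqrt{d-1}+\varepsilon$, with probability tending to one. This has the following consequence.

**Lemma 2.1.** For every $\rho\in(0,1)$ there is $d$ such that $\mathcal U_n(\rho)$ contains a network of degree at most $d$ for all large $n$.

### C. Observation model

Sensor $i$ observes a random regressor $\varphi_{t,i}\in\mathbb R^m$ and the output
$$y_{t+1,i}=\varphi_{t,i}^T\theta_t+w_{t+1,i},\qquad t\ge0. \tag{1}$$
The vector $\theta_0$ is deterministic, and the drift is $\Delta\theta_t=\theta_{t+1}-\theta_t$. Noise, drift and regressors may depend on one another arbitrarily. We write
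$$\Phi_{t,i}=\frac{\varphi_{t,i}\varphi_{t,i}^T}{1+\|\varphi_{t,i}\|^2}.$$

## III. The Distributed FFLS Algorithm

Fix $\alpha\in(0,1)$ and put $\mu=1-\alpha$. Let $A_t$ be the network used at time $t$. In terms of the information matrices $R_{t,i}=P_{t,i}^{-1}$, the adaptation and combination steps of [1] together read
$$R_{t+1}=A_t(\alpha R_t+\varphi_t\varphi_t^T),\qquad
R_{t+1}\hat\theta_{t+1}=A_t(\alpha R_t\hat\theta_t+\varphi_ty_{t+1}). \tag{2}$$
We start from $R_{0,i}=I$ and $\hat\theta_{0,i}=0$.

Put $\tilde\theta_{t,i}=\theta_t-\hat\theta_{t,i}$ and $A_{t,l}=A_{t-1}\cdots A_{t-l}$, with $A_{t,0}=I$. Iterating (2) gives
$$R_t=\alpha^tI+\sum_{l=1}^t\alpha^{l-1}A_{t,l}(\varphi_{t-l}\varphi_{t-l}^T), \tag{3}$$
$$R_t\tilde\theta_t=\alpha^t\theta_t+\sum_{l=1}^t\alpha^{l-1}A_{t,l}\Big(\varphi_{t-l}\big[\varphi_{t-l}^T(\theta_t-\theta_{t-l})-w_{t-l+1}\big]\Big). \tag{4}$$

Let $u_{t,i}=\lambda_{\min}(R_{t,i})=1/\|P_{t,i}\|$. By (2),
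$$u_0=1,\qquad u_{t+1}\ge\alpha A_tu_t,\qquad u_t\ge\alpha^t. \tag{5}$$

Multiply (4) by $\tilde\theta_t^T$ and apply the Cauchy–Schwarz inequality with the weights in (3). This yields
$$\|\tilde\theta_{t,i}\|^2\le\|P_{t,i}\|\big(\alpha^t\|\theta_t\|^2+2V^w_{t,i}+2V^\theta_{t,i}\big), \tag{6}$$
where
$$V_t^w=\sum_{l=1}^t\alpha^{l-1}A_{t,l}(w_{t-l+1}^2),\qquad
V_t^\theta=\sum_{l=1}^t\alpha^{l-1}\|\theta_t-\theta_{t-l}\|^2A_{t,l}(\|\varphi_{t-l}\|^2).$$

## IV. Scalability of the Distributed FFLS Algorithm Under a Fixed Undirected Graph

In this section $A_t=A$, except where stated otherwise. We fix $p\ge1$.

### A. Some definitions

**Definition 4.1.** Let $\sigma=\sup_t\big(\||w_t|_2\|_{L_{3p}}+\|\Delta\theta_t\|_{L_{3p}}\big)$. The *gain* is
$$G(A,\alpha)=\sup\ \sigma^{-1}\limsup_{t\to\infty}\big\||\tilde\theta_t|_2\big\|_{L_p}.$$
The supremum runs over all regressors satisfying Assumptions 4.1 and 4.2 below and all disturbances with $0<\sigma<\infty$. We put
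$$G_n(\alpha,\rho)=\sup_{A\in\mathcal U_n(\rho)}G(A,\alpha).$$

Multiplying numerator and denominator by $\sqrt n$ gives the stacked Euclidean norms used in [1]. Thus $G(A,\alpha)$ is the best constant in the tracking bound of [1, Section IV] over this class of signals.

**Definition 4.2.** Define $\beta>0$, $\kappa=\kappa(\alpha,\rho)>0$ and $\Gamma(s)$, for $s>0$, by
$$\cosh\beta=\frac1\rho,\qquad \cosh\big((1+4\kappa)\beta\big)=\frac1{\alpha\rho},\qquad \Gamma(s)=\rho\cosh\big((1+2/s)\beta\big). \tag{7}$$
Note that $\alpha\Gamma(s)-1$ has the same sign as $1-2\kappa s$.

### B. Assumptions

Fix $\delta\in(0,1/(8m)]$, $\nu\in(0,1)$, $M\ge\nu^{-m}$ and $K\ge1$. The restrictions on $\delta$, $M$ and $K$ lose no generality, since decreasing $\delta$ or increasing $M$ and $K$ only weakens the assumptions.

Call a window $T$ of $N$ consecutive times *exciting* if
$$\lambda_{\min}\Big(\sum_{k\in T}\langle\Phi_k\rangle\Big)\ge\delta N.$$

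**Assumption 4.1.** For every $N\ge1$, every window of length $N$ is exciting with probability at least $1-M\nu^N$.

**Assumption 4.2.** $\|\varphi_{t,i}\|_{L_{6p}}\le K$ for all $t$ and $i$.

The letter $C$ denotes positive constants that may depend on $m,p,\delta,\nu,M,K,\rho,\alpha$ and fixed moment orders. They never depend on $n$, $t$, the network or the signals. The notation $x\asymp y$ means $C^{-1}y\le x\le Cy$.

The cooperative excitation condition of [1] concerns regressors adapted to a filtration $\{\mathscr F_t\}$. It requires an integer $h\ge1$ and constants $\lambda\in(0,1)$ and $M_0\ge1$ such that, for all $j_0\ge1$ and $l\ge0$,
$$\mathbb E\prod_{j=j_0}^{j_0+l-1}(1-\lambda_j)\le M_0\lambda^l,\qquad
\lambda_j=\lambda_{\min}\Big(\mathbb E\Big[\frac1{1+h}\sum_{k=jh+1}^{(j+1)h}\langle\Phi_k\rangle\Big|\mathscr F_{jh}\Big]\Big). \tag{8}$$

**Lemma 4.1.** Condition (8) implies Assumption 4.1 for every $\nu\in(\lambda^{1/(2h)},1)$, with $\delta$ and $M$ depending only on $m,h,\lambda,M_0,\nu$.

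*Proof.* We use the trace exponential method of Ahlswede and Winter [11]. Let $X_j=h^{-1}\sum_{k=jh+1}^{(j+1)h}\langle\Phi_k\rangle$. Since $0\le X_j\le I$, convexity gives
$$(1+h)^{-X_j}\le I-\frac h{1+h}X_j.$$
Put
$$Y_l=\operatorname{tr}\,(1+h)^{-(X_{j_0}+\dots+X_{j_0+l-1})},\qquad Z_l=\prod_{j=j_0}^{j_0+l-1}(1-\lambda_j)>0.$$
The Golden–Thompson inequality gives $\mathbb E[Y_{l+1}|\mathscr F_{(j_0+l)h}]\le(1-\lambda_{j_0+l})Y_l$. Hence $\mathbb E(Y_l/Z_l)\le m$. By Cauchy–Schwarz and (8),
$$\mathbb E\sqrt{Y_l}\le(mM_0\lambda^l)^{1/2}.$$

A window of length $N$ contains $l\ge N/h-2$ consecutive complete blocks with indices $j\ge1$. If the window is not exciting, then $Y_l\ge(1+h)^{-\delta N/h}\ge2^{-\delta N}$. By Markov's inequality, this has probability at most
$$(mM_0)^{1/2}\lambda^{-1}\big(2^{\delta/2}\lambda^{1/(2h)}\big)^N.$$
It remains to take $\delta$ small and $M$ large. ∎

All our lower bounds use the following *test regressors*. Choose disjoint sets $\mathcal S,\mathcal W\subset\mathcal V$ with $\pi(\mathcal S)\ge1/2$, and a number $\xi\in(0,1]$. Set
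$$\varphi_{t,i}=\begin{cases}e_{1+(t\bmod m)},&i\in\mathcal S,\\ \xi e_1,&i\in\mathcal W,\\0,&\text{otherwise.}\end{cases}$$
Every window of length $N\ge m$ is exciting, because $\lfloor N/m\rfloor/4\ge N/(8m)$. So Assumptions 4.1 and 4.2 hold. Condition (8) holds too, with $h=m$, $M_0=1$ and $\lambda=1-1/(4m+4)$.

For test regressors, $R_{t,i}$ is diagonal. By (3), its first entry satisfies
$$R^{11}_{t,i}\le\alpha^t+\frac{\xi^2}\mu+\sum_{l=1}^t\alpha^{l-1}(A_{t,l}\mathbf 1_{\mathcal S})_i. \tag{9}$$

Suppose further that $A_t=A$, $\mathcal W=\{j\}$ and $\theta_t\equiv0$. Let the noise consist of independent random signs at $j$ and vanish elsewhere. Then $\sigma=n^{-1/2}$. Conditioning (4) on a single sign and using Jensen's inequality gives
$$\mathbb E\|\tilde\theta_{t,i}\|\ge\frac{\alpha^{l-1}(A^l)_{ij}\,\xi}{R^{11}_{t,i}}\quad(1\le l\le t),\qquad
G(A,\alpha)\ge\limsup_{t\to\infty}\mathbb E\|\tilde\theta_{t,i}\|. \tag{10}$$
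The second inequality follows from $|\tilde\theta_t|_2\ge n^{-1/2}\|\tilde\theta_{t,i}\|$.

### C. Main results

We first reduce the gain to moments of $P_t$. Write $Q_s=\limsup_t\||P_t|_s\|_{L_p}$.

**Lemma 4.2.** If $A$ is balanced, Assumption 4.2 holds and $Q_\infty<\infty$, then
$$\limsup_{t\to\infty}\big\||\tilde\theta_t|_2\big\|_{L_p}\le2\sigma\big(\mu^{-1/2}Q_\infty^{1/2}+K\mu^{-3/2}Q_{3/2}^{1/2}\big).$$

*Proof.* Averaging (6) and using Hölder's inequality over the sensors gives
$$|\tilde\theta_t|_2\le|P_t|_\infty^{1/2}\big(\alpha^{t/2}\|\theta_t\|+(2\langle V_t^w\rangle)^{1/2}\big)+\big(2|P_t|_{3/2}|V_t^\theta|_3\big)^{1/2}.$$
Since $A$ is balanced, $\|\langle V_t^w\rangle\|_{L_p}\le\sigma^2/\mu$. Jensen's inequality gives $\||\varphi_k|_6\|_{L_{6p}}\le K$, and $\|\theta_t-\theta_{t-l}\|_{L_{3p}}\le l\sigma$. Hence
$$\big\||V_t^\theta|_3\big\|_{L_p}\le K^2\sigma^2\sum_{l\ge1}l^2\alpha^{l-1}\le2K^2\sigma^2\mu^{-3}.$$
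Also $\alpha^{t/2}\|\theta_t\|_{L_{2p}}\to0$. Now apply $\|XY\|_{L_p}\le\|X\|_{L_{2p}}\|Y\|_{L_{2p}}$ to each term. ∎

The next lemma shows that an exciting window eventually informs most sensors. We allow time-varying networks for use in Section V.

**Lemma 4.3.** Let all $A_t$ be balanced. Let $k\ge0$, $N\ge1$ and $k+N\le t$. On the event $\lambda_{\min}\big(\sum_{l=k+1}^{k+N}\langle\Phi_{t-l}\rangle\big)\ge x>0$,
$$\pi\{u_t<\alpha^{k+N}x/2\}\le4N^2x^{-2}\|A_{t,k+1}-J\|^2.$$

*Proof.* Put $E=\sum_{l=k+1}^{k+N}(A_{t,l}-J)\Phi_{t-l}$. By (3), $u_{t,i}\ge\alpha^{k+N}(x-\|E_i\|)$. For $l>k$ we have $\|A_{t,l}-J\|\le\|A_{t,k+1}-J\|$. Applying this bound to each matrix entry, and using $\|\Phi_{t-l,i}\|_F\le1$, we obtain
$$\langle\|E\|_F^2\rangle^{1/2}\le N\|A_{t,k+1}-J\|.$$
Markov's inequality for $\pi$ finishes the proof. ∎

Suppose that $A\in\mathcal U_n(\rho)$ and that $\{t-N,\dots,t-1\}$ is exciting. Discard its last $k=\lfloor\delta N/2\rfloor$ times and apply Lemma 4.3 to the rest, with $x=\delta N/2$. This gives
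$$\pi\{u_t<\delta N\alpha^N/4\}\le16\delta^{-2}\rho^{\delta N}. \tag{11}$$

The exponent in (11) is far from optimal. The next inequality improves it to the sharp one. Its proof tests a supersolution against a negative power of itself, as in Moser's method [15], and then symmetrizes as in [9], [10].

**Lemma 4.4.** Let $A\in\mathcal U_n(\rho)$ and $s>0$. Put
$$\omega=1+\frac2s,\qquad B=\frac{\omega\sinh(\omega\beta)}{\sinh\beta},\qquad B'=\frac{B-\Gamma(s)}\rho.$$
If $U$ is a positive scalar family and $AU\le\gamma U$ on $D\subset\mathcal V$, then
$$\big(\Gamma(s)-\gamma-B'\pi(D)\big)\sum_{i\in D}U_i^{-s}\le B^{1+s}\sum_{i\notin D}U_i^{-s}. \tag{12}$$

*Proof.* We have $B'\ge0$, because $\omega\tanh(\omega\beta)\ge\tanh\beta$. The ratio $\sinh(\omega x)/\sinh x$ increases on $(0,\infty)$, because $x\coth x$ does. Hence the even function $\cosh(\omega x)-B\cosh x$ is minimized at $x=\pm\beta$. By (7),
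$$\cosh(\omega x)-B\cosh x\ge-B'\qquad(x\in\mathbb R). \tag{13}$$

Let $f_i=U_i^{-s/2}$ and $T_{ij}=f_i^2(U_j/U_i-B)$. With $x=\log(f_i/f_j)$, we have $T_{ij}=f_if_j(e^{\omega x}-Be^x)$. Thus (13) gives
$$T_{ij}+T_{ji}\ge-2B'f_if_j.$$
We also have
$$T_{ij}\ge-B^{1+s}f_j^2.$$
Indeed, $T_{ij}\ge0$ when $U_j\ge BU_i$, and otherwise $f_i^2\le B^sf_j^2$.

Use the first bound for $i,j\in D$ and the second for $i\in D$, $j\notin D$. With $f_D=f\mathbf 1_D$, the symmetry of $A$ gives
$$(\gamma-B)\sum_{i\in D}f_i^2\ge\sum_{i\in D}\sum_ja_{ij}T_{ij}\ge-B'f_D^TAf_D-B^{1+s}\sum_{j\notin D}f_j^2.$$
Finally,
$$f_D^TAf_D\le\rho\sum_{i\in D}f_i^2+\frac1n\Big(\sum_{i\in D}f_i\Big)^2\le(\rho+\pi(D))\sum_{i\in D}f_i^2.$$
Substituting this and using $B-\rho B'=\Gamma(s)$ proves (12). ∎

Lemma 4.4 concerns a single family, whereas $u_t$ is random and varies in time. We connect the two by taking a discounted minimum over the past.

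**Lemma 4.5.** Let Assumption 4.1 hold, and let $q>0$ satisfy $\alpha^q>\nu$. For $\varepsilon\in(0,1]$, put $s_\varepsilon=1/(2\kappa(\alpha^{1+2\varepsilon},\rho))$. Then, for all $A\in\mathcal U_n(\rho)$ and all $t$,
$$\big\||P_t|_{s_\varepsilon}\big\|_{L_q}\le C\varepsilon^{-C},$$
where $C$ does not depend on $\varepsilon$.

*Proof.* Write $s=s_\varepsilon$, so that $\Gamma(s)=\alpha^{-1-2\varepsilon}$. As $\varepsilon$ varies, $s$ stays in a compact subset of $(0,\infty)$. Hence $B'$ and $B^{1+s}$ in Lemma 4.4 are bounded.

Fix $t$ and define
$$U_i=\min_{0\le l\le t}\alpha^{-\varepsilon l}u_{t-l,i}\le u_{t,i}.$$
If $U_i<1$, the minimum is attained at some $l<t$, since $u_0=1$. For this $l$, (5) gives
$$(AU)_i\le\alpha^{-\varepsilon(l+1)}(Au_{t-l-1})_i\le\alpha^{-1-\varepsilon}U_i.$$
Moreover, $\Gamma(s)-\alpha^{-1-\varepsilon}\ge\varepsilon\log(1/\alpha)$. By Lemma 4.4 there is $\eta>0$, depending only on $\alpha$ and $\rho$, such that for every $x\in(0,1]$,
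$$\pi\{U<x\}\le\eta\varepsilon\quad\Longrightarrow\quad |P_t|_s^s\le\langle U^{-s}\rangle\le C\varepsilon^{-1}x^{-s}. \tag{14}$$

For $N\ge1$, put $N_l=N+\lfloor\varepsilon l\rfloor$. Each integer is taken by $N_l$ at most $2/\varepsilon$ times. Let $\Omega_N$ be the event that, for every $l\ge0$ with $N_l\le t-l$, the window of length $N_l$ ending at $t-l-1$ is exciting. Assumption 4.1 gives
$$\Pr(\Omega_N^c)\le C\varepsilon^{-1}\nu^N.$$

If $U_i<\delta\alpha^N/4$, then $u_{t-l,i}<\delta\alpha^{N_l}/4$ for some $l$. By (5), this forces $N_l\le t-l$. On $\Omega_N$, inequality (11) therefore yields
$$\pi\{U<\delta\alpha^N/4\}\le16\delta^{-2}\sum_{l\ge0}\rho^{\delta N_l}\le C\varepsilon^{-1}\rho^{\delta N}.$$
The right side is at most $\eta\varepsilon$ for $N\ge N_*=\lceil C\log(2/\varepsilon)\rceil$. By (14),
$$\Pr\big\{|P_t|_s>C\varepsilon^{-1/s}\alpha^{-N}\big\}\le C\varepsilon^{-1}\nu^N\qquad(N\ge N_*).$$
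Summing over these levels gives
$$\mathbb E|P_t|_s^q\le C\varepsilon^{-q/s}\Big(\alpha^{-qN_*}+\varepsilon^{-1}\sum_{N\ge N_*}(\nu/\alpha^q)^N\Big)\le C\varepsilon^{-C}.\qquad∎$$

Equality holds in (13) when $f$ changes by the factor $e^\beta$ across an edge. This points to a tree with branching number $e^{2\beta}$. We close such a tree with an expander on its last level, a device also used in [13].

**Lemma 4.6.** Put $b=e^{2\beta}$ and $z=b^{-2\kappa}$. For all large $n$ there is $A\in\mathcal U_n(\rho)$, of degree bounded in terms of $\rho$, and a partition $\mathcal V=\mathcal V_0\cup\dots\cup\mathcal V_L$ such that:

1. $\mathcal V_0=\{o\}$ and $(A^2)_{oo}\ge C^{-1}$;
2. $\#\mathcal V_r\asymp b^r$, $b^L\asymp n$ and $\pi(\mathcal V_L)\ge1/2$;
3. $\sum_{l\ge1}\alpha^{l-1}(A^l\mathbf 1_{\mathcal V_L})_i\le Cz^{L-r}$ for $i\in\mathcal V_r$.

*Proof.* *Construction.* Let $c_{-1}=0$, $c_0=1$, $c_r=\lceil bc_{r-1}\rceil$ for $r\ge1$, and $n_r=c_{r-1}+c_r$. Then $b^r\le c_r\le b^{r+1}/(b-1)$.

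Let $L$ be the largest integer with $n_0+\dots+n_L\le n/2$. Increase $c_L$ and $n_L$ by the same amount so that this sum equals $n$. Give level $\mathcal V_r$ exactly $n_r$ sensors. Property 2 follows.

Associate the sensors of $\mathcal V_r$ with the intervals $I_i$ of a partition of $[0,1]$ into $n_r$ equal parts. For $i\in\mathcal V_r$ and $j\in\mathcal V_{r+1}$, set
$$a_{ij}=a_{ji}=c_r\operatorname{length}(I_i\cap I_j).$$
On $\mathcal V_L\times\mathcal V_L$ use $(c_L/n_L)H$, where $H\in\mathcal U_{n_L}(b^{-1/2})$ comes from Lemma 2.1. All other entries are zero.

Each row sums to $(c_{r-1}+c_r)/n_r=1$. Adjacent levels have comparable sizes, so the degree is bounded. Also $(A^2)_{oo}=1/n_1$, which gives property 1.

*Spectrum.* Since $c_r\ge bc_{r-1}$,
$$\frac{b^{-1/2}c_r+b^{1/2}c_{r-1}}{n_r}\le\frac{2\sqrt b}{1+b}=\rho\qquad(0\le r\le L). \tag{15}$$
On an edge from $i\in\mathcal V_r$ to $j\in\mathcal V_{r+1}$, use $2|f_if_j|\le b^{-1/2}f_i^2+b^{1/2}f_j^2$. On the last level, $v^THv\ge-b^{-1/2}v^Tv$ for every $v$, and $v^THv\le b^{-1/2}v^Tv$ when $v$ has sum zero.

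Together with (15), these bounds give $f^TAf\ge-\rho f^Tf$ for all $f$. They also give $f^TAf\le\rho f^Tf$ on the hyperplane $\sum_{i\in\mathcal V_L}f_i=0$. By the min-max principle, only the eigenvalue of the constant vector lies outside $[-\rho,\rho]$. Hence $A\in\mathcal U_n(\rho)$.

*Decay.* Consider the random walk with transition matrix $A$. From level $r<L$ it moves to level $r-1$ with probability $c_{r-1}/n_r\le1/(1+b)$. It moves to level $r+1$ with probability $c_r/n_r\le b/(1+b)+b^{-r}$.

Let $z_r=\mathbb E\alpha^{\tau_r}$, where $\tau_r$ is the passage time from level $r$ to level $r+1$. Conditioning on the first step gives, for $1\le r<L$,
$$z_r=\frac{\alpha c_r/n_r}{1-\alpha z_{r-1}c_{r-1}/n_r}\le\psi(z_{r-1})+\frac{b^{-r}}\mu,\qquad \psi(x)=\frac{\alpha b}{1+b-\alpha x}.$$
By (7), $\alpha(b/z+z)=1+b$, that is, $\psi(z)=z$. The function $\psi$ is increasing and convex on $[0,1]$, and $\psi(1)<1$. With $\vartheta=(\psi(1)-z)/(1-z)<1$, it follows that
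$$(z_r-z)_+\le\vartheta(z_{r-1}-z)_++b^{-r}/\mu.$$
Hence $\sum_r(z_r-z)_+\le C$, and so $z_r\cdots z_{L-1}\le Cz^{L-r}$.

By the strong Markov property, this product is $\mathbb E\alpha^\tau$, where $\tau$ is the hitting time of $\mathcal V_L$ from level $r$. The sum in property 3 is at most $\mathbb E\alpha^\tau/(\alpha\mu)$. ∎

We can now determine the growth of the gain.

**Theorem 4.1.** Fix $\rho\in(0,1)$ and $\alpha\in(\nu^{1/p},1)$. Under Assumptions 4.1 and 4.2, for all large $n$,
$$C^{-1}n^{\kappa}\le G_n(\alpha,\rho)\le n^\kappa(\log n)^C.$$
The lower bound holds for every $\alpha\in(0,1)$. It is attained on networks of bounded degree, with a constant parameter, bounded deterministic regressors and bounded white noise.

*Proof.* Apply Lemma 4.5 with $q=p$ and $\varepsilon=1/\log n$. Since $\kappa$ is smooth in its first argument, $1/s_\varepsilon\le2\kappa+C\varepsilon$. The inequality $|P_t|_\infty\le n^{1/s_\varepsilon}|P_t|_{s_\varepsilon}$ then gives
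$$Q_{3/2}\le Q_\infty\le Cn^{2\kappa}(\log n)^C.$$
Lemma 4.2 proves the upper bound.

For the lower bound, take the network of Lemma 4.6 and the test regressors with $\mathcal S=\mathcal V_L$, $\mathcal W=\{o\}$ and $\xi^2=z^L$. By (9), for all large $t$,
$$R^{11}_{t,i}\le Cz^{L-r}\qquad(i\in\mathcal V_r). \tag{16}$$
Use (10) with $i=j=o$ and $l=2$. For large $t$,
$$\mathbb E\|\tilde\theta_{t,o}\|\ge C^{-1}z^{-L/2}=C^{-1}b^{\kappa L}\asymp n^\kappa. \tag{17}$$
The second inequality in (10) completes the proof. ∎

The gain allows the noise energy to concentrate at a few sensors. We next exclude this. Call the signals *bounded* if $\|\varphi_{t,i}\|\le K$, $|w_{t,i}|\le1$ and $\|\Delta\theta_t\|\le1$ for all $t$ and $i$.

We say that a quantity is *bounded uniformly in size* if its upper limit as $t\to\infty$ has a finite supremum over all $n$, all networks and all signals in the stated class.

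**Theorem 4.2.** Let $s\ge1/2$ and $\alpha^s>\nu$. Consider networks in $\mathcal U_n(\rho)$ and regressors satisfying Assumption 4.1.

1. The moment $n^{-1}\sum_i\mathbb E\|P_{t,i}\|^s$ is bounded uniformly in size if and only if $\alpha>1/\Gamma(s)$.
2. For bounded signals, $n^{-1}\sum_i\mathbb E\|\tilde\theta_{t,i}\|^{2s}$ is bounded uniformly in size if $\alpha>1/\Gamma(s)$. If $\alpha<1/\Gamma(s)$, its worst-case upper limit is at least $C^{-1}n^{2\kappa s-1}$ for large $n$, and so tends to infinity.

*Proof.* Suppose that $2\kappa s<1$. Choose a fixed $\varepsilon$ with $s_\varepsilon\ge s$. Lemma 4.5 with $q=s$ gives
$$\mathbb E|P_t|_s^s\le\mathbb E|P_t|_{s_\varepsilon}^s\le C.$$
For bounded signals, (6) gives
$$\|\tilde\theta_{t,i}\|^2\le C\|P_{t,i}\|\qquad\text{for all large }t. \tag{18}$$
This proves both sufficiency statements.

For the converse statements, use the example of Theorem 4.1. By (16), for large $t$,
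$$|P_t|_s^s\ge C^{-1}\sum_{r=0}^Lb^{(2\kappa s-1)(L-r)}.$$
This is unbounded in $n$ when $2\kappa s\ge1$. By (17) and Jensen's inequality, sensor $o$ alone contributes at least $C^{-1}n^{2\kappa s-1}$ to the error moment. ∎

**Remark 4.1.** For $s=1$, the identity $\cosh3\beta=4\cosh^3\beta-3\cosh\beta$ gives the mean-square threshold
$$\frac1{\Gamma(1)}=\frac{\rho^2}{4-3\rho^2}.$$
It does not depend on the dimension or on the excitation level $\delta$. If all windows longer than a fixed length are exciting almost surely, then $\nu$ can be taken arbitrarily small. In that case Theorems 4.1 and 4.2 cover every $\alpha\in(0,1)$.

Since $\kappa\to0$ as $\alpha\to1$, one may hope to obtain a bounded gain by letting $\alpha$ depend on $n$. The next theorem gives the exact outcome. Its constants do not depend on $\alpha$.

**Theorem 4.3.** Let Assumptions 4.1 and 4.2 hold.

1. Every network satisfies $G(A,\alpha)\ge1/\mu$. If $A$, directed or not, has degree at most $d$, where $d\ge2$ and $n\ge4d$, then also
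$$G(A,\alpha)\ge\frac{\mu\,\alpha^{-r/2}}{2d},\qquad r=\lfloor\log_d(n/4)\rfloor.$$
In particular, $\inf_\alpha G(A,\alpha)\ge r/(4\log r)$ for $n$ large in terms of $d$.
2. For all large $n$ there is $\alpha_n$ such that $G_n(\alpha_n,\rho)\le C\log n/\log\log n$.

Consequently, for fixed $d$ and $\rho$ and large $n$, every $A\in\mathcal U_n(\rho)$ of degree at most $d$ satisfies
$$\inf_{0<\alpha<1}G(A,\alpha)\asymp\frac{\log n}{\log\log n},$$
with constants that may also depend on $d$.

*Proof.* *Part 1.* Take test regressors with $\mathcal S=\mathcal V$, no noise, and $\theta_t=te_1$. Then $\sigma=1$. By (3) and (4), as $t\to\infty$ along multiples of $m$, the first coordinate of every error tends to
$$\frac{\sum_{j\ge1}jm\,\alpha^{jm}}{\sum_{j\ge1}\alpha^{jm}}=\frac m{1-\alpha^m}\ge\frac1\mu.$$

Next choose any sensor $o$, and choose $j$ with $a_{oj}\ge1/d$. At most $d+\dots+d^r\le n/2$ sensors $v$ have $(A^l)_{ov}>0$ for some $1\le l\le r$. Let $\mathcal S$ be the complement of this set, and take $\mathcal W=\{j\}$ and $\xi^2=\alpha^r$. Then (9) gives $R^{11}_{t,o}\le\alpha^t+2\alpha^r/\mu$. The second bound follows from (10) with $l=1$.

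If $\mu\le4\log r/r$, the first bound is at least $r/(4\log r)$. Otherwise $\alpha^{-r/2}\ge e^{\mu r/2}\ge r^2$, and the second bound is at least $2r\log r/d$. This proves part 1.

*Part 2.* Put $s=3p/2$ and $\nu_1=\max\{\nu,\rho^\delta\}$. Suppose that $\alpha\ge1/2$ and $\alpha^{2s}\ge\nu_1$. By (11) and Assumption 4.1,
$$\mathbb E\,\pi\{\|P_t\|>4\alpha^{-N}/(\delta N)\}\le C\nu_1^N\qquad(1\le N\le t). \tag{19}$$

Let a random variable $0\le X\le\alpha^{-t}$ satisfy $\Pr\{X>4\alpha^{-N}/(\delta N)\}\le\Lambda\nu_1^N$ for $N_0\le N\le t$. Split according to the first $N$ in this range, if there is one, with $X\le4\alpha^{-N}/(\delta N_0)$. Since $\alpha^{-s}\nu_1\le\sqrt{\nu_1}$, we obtain
$$\mathbb EX^s\le C(N_0\alpha^{N_0})^{-s}(1+\Lambda\nu_1^{N_0})+\Lambda\nu_1^{t/2}. \tag{20}$$

First let $X=\|P_{t,i}\|$, with $i$ an independent uniformly chosen sensor. By (5) and (19), we may use (20) with $\Lambda=C$ and $N_0=\lceil1/\mu\rceil$. Since $s\ge\max\{p,3/2\}$, this gives $Q_{3/2}\le C\mu$.

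Then let $X=|P_t|_\infty$. A union bound allows $\Lambda=Cn$. Taking $N_0=N_1:=\lceil\log n/\log(1/\nu_1)\rceil$ gives $Q_\infty\le C/(N_1\alpha^{N_1})$.

Choose $\alpha_n=N_1^{-1/N_1}$, which meets the above conditions for large $n$. Then $Q_\infty\le C$ and $\mu\asymp\log N_1/N_1$. Lemma 4.2 yields $G_n(\alpha_n,\rho)\le C/\mu$, as required. ∎

**Remark 4.2.** With $D_{\mathcal G}$ the diameter of the graph, the hypothesis in [1] is
$$\alpha>\lambda^{a_{\min}^2/(32pmh(4h+D_{\mathcal G}-1))}.$$
It implies $\mu<n^{-2}\log(1/\lambda)$. By Theorem 4.3, every forgetting factor that it permits has gain at least $n^2/\log(1/\lambda)$. On bounded-degree expanders this can be lowered to order $\log n/\log\log n$, and no further.

**Remark 4.3.** The growth is caused by the filter, and not by a lack of information. Suppose that $\langle\Phi_t\rangle\ge\delta I$ for every $t$, as in our examples with $m=1$. The normalized diffusion LMS filter of the type studied in [7] has the error equation
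$$\tilde\theta_{t+1}=A\Big((I-\Phi_t)\tilde\theta_t-\frac{\varphi_tw_{t+1}}{1+\|\varphi_t\|^2}\Big)+\Delta\theta_t.$$
For a vector family $x$, put $v=(I-\Phi_t)x$ and $v'=v-\langle v\rangle$. For $A\in\mathcal U_n(\rho)$,
$$|x|_2^2-|Av|_2^2\ge\langle v^T\Phi_tv\rangle+(1-\rho^2)|v'|_2^2,\qquad
\delta|v|_2^2\le2\langle v^T\Phi_tv\rangle+3|v'|_2^2.$$
Hence $|Av|_2^2\le(1+\delta(1-\rho^2)/3)^{-1}|x|_2^2$. On these same networks and regressors, the gain of LMS is therefore bounded independently of $n$.

## V. Scalability of the Distributed FFLS Algorithm Over Unreliable Directed Networks

Lemma 4.4 used the symmetry of $A$. We now show that the threshold changes without symmetry, and we allow the links to switch. Let $A_t=\mathcal A_{r(t)}$, where $r(t)$ takes values in a finite set $\mathbb S$.

**Assumption 5.1.** The process $r(t)$ is an irreducible homogeneous Markov chain, with transition matrix $\Pi$, with respect to a filtration $\{\mathscr F_t\}$ to which the regressors are adapted.

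**Assumption 5.2.** Each $\mathcal A_v$ is balanced and satisfies $\|\mathcal A_v-J\|\le\rho_v$, where $\rho_v\in(0,1]$. At least one $\rho_v$ is less than one.

The regressors may thus depend on the present and past topology. A mode with $\rho_v=1$ may be a complete outage. Assumption 5.2 is stronger than the joint connectivity assumed in [1], which carries no quantitative information as $n$ grows.

We fix $\Pi$ and the numbers $\rho_v$, and allow constants to depend on them. Let $\chi$ be the spectral radius of $\Pi\operatorname{diag}(\rho_v^2)$.

**Theorem 5.1.** Let $s\ge1/2$ and $\alpha^s>\nu$. Consider all networks and regressors satisfying Assumptions 4.1, 5.1 and 5.2.

1. The moment $n^{-1}\sum_i\mathbb E\|P_{t,i}\|^s$ is bounded uniformly in size if and only if $\alpha^s>\chi$.
2. For bounded signals, $n^{-1}\sum_i\mathbb E\|\tilde\theta_{t,i}\|^{2s}$ is bounded uniformly in size if $\alpha^s>\chi$, and is not if $\alpha^s<\chi$.

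*Proof.* Fix $t$. Put $S_l=\prod_{j=1}^l\rho_{r(t-j)}^2$, with $S_0=1$. Then $\|A_{t,l}-J\|^2\le S_l$. The irreducible matrix $\Pi\operatorname{diag}(\rho_v^2)$ has a positive Perron eigenvector. Comparing this vector with the constant vector gives
$$C^{-1}\chi^l\le\mathbb E[S_l|\mathscr F_{t-l}]\le C\chi^l\qquad(0\le l\le t). \tag{21}$$

*Sufficiency.* For $0\le k\le t$, let $N_k$ be the least $N\ge1$ such that either $N>t-k$ or the window $\{t-k-N,\dots,t-k-1\}$ is exciting. This variable is $\mathscr F_{t-k}$-measurable, and $\Pr(N_k>N)\le M\nu^N$. Hence $\mathbb E\alpha^{-sN_k}\le C$.

Let $D_k=\{i:u_{t,i}<\delta\alpha^{k+N_k}/2\}$. If $N_k>t-k$, this set is empty by (5). In particular, $D_t$ is empty. Otherwise, Lemma 4.3 with $x=\delta N_k$ gives $\pi(D_k)\le4\delta^{-2}S_{k+1}$.

Classify each sensor $i$ by the first $k$ with $i\notin D_k$. For $k\ge1$, class $k$ lies in $D_{k-1}$. Thus every class $k\ge0$ has measure at most $4\delta^{-2}S_k$, and
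$$|P_t|_s^s\le C\sum_{k=0}^t\alpha^{-s(k+N_k)}S_k.$$
Condition the $k$th term on $\mathscr F_{t-k}$ and use (21). We get
$$\mathbb E|P_t|_s^s\le C\sum_{k\ge0}(\chi/\alpha^s)^k.$$
Inequality (18) remains valid for switching networks, so both sufficiency statements follow.

*Necessity.* Define operators on $L^2[0,1]$ by
$$(T_vf)(x)=\begin{cases}f(x/\rho_v^2),&x\le\rho_v^2,\\ \int_0^1f,&x>\rho_v^2.\end{cases}$$
They preserve positivity, constants and integrals. On functions of mean zero, $T_v$ multiplies the $L^2$ norm by $\rho_v$. With $I_i=((i-1)/n,i/n]$, set
$$(\mathcal A_v)_{ij}=n\int_{I_i}T_v\mathbf 1_{I_j}.$$
This is the compression of $T_v$ to step functions, so Assumption 5.2 holds.

If $i\le\rho_v^2n$, row $i$ of $\mathcal A_v$ is supported on $j\le\lceil i/\rho_v^2\rceil$. Put $g=\max_{\rho_v<1}\rho_v^2/(1-\rho_v^2)$. Every such $j$ satisfies
$$j+g\le(i+g)/\rho_v^2,$$
also when $\rho_v=1$.

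Let $Z_l=\{i:i+g\le nS_l/2\}$. For $i\in Z_l$, induction on $k\le l$ shows that row $i$ of $A_{t,k}$ is supported on indices $j$ with
$$j+g\le(i+g)/S_k\le n/2.$$
The induction step applies because $(i+g)/S_k\le\rho_{r(t-k-1)}^2n/2$ for $k<l$. Furthermore, (21) gives
$$\mathbb E\pi(Z_l)\ge C^{-1}\chi^l-(g+1)/n. \tag{22}$$

Fix $L\ge1$. Take the test regressors with $\mathcal S=\{i>n/2\}$, $\mathcal W=\{i\le n/2\}$ and $\xi^2=\alpha^L$. By (9),
$$R^{11}_{t,i}\le3\alpha^l/\mu\qquad(i\in Z_l,\ 1\le l\le L\le t). \tag{23}$$
A geometric sum is comparable to its largest term. Hence
$$\sum_{l=1}^L\alpha^{-sl}\mathbf 1_{Z_l}(i)\le C\|P_{t,i}\|^s.$$
By (22), letting $n\to\infty$, the supremum in part 1 is at least $C^{-1}\sum_{l=1}^L(\chi/\alpha^s)^l$. This is unbounded in $L$ if $\alpha^s\le\chi$.

Finally, take $\theta_t\equiv0$ and $w_{t,i}\equiv1$. All terms in the first coordinate of (4) have the same sign. For $i\in Z_L$, the term with $l=1$ has modulus $\xi$. By (23), $\|\tilde\theta_{t,i}\|\ge\mu\alpha^{-L/2}/3$ on $Z_L$. The supremum in part 2 is therefore at least $C^{-1}(\chi/\alpha^s)^L$, which is unbounded in $L$ if $\alpha^s<\chi$. ∎

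**Remark 5.1.** For a single mode, $\chi=\rho^2$. The mean-square conditions of Theorems 5.1 and 4.2 then become
$$\frac{1-\alpha}\alpha<\frac{1-\rho^2}{\rho^2}\quad\text{(balanced directed)},\qquad
\frac{1-\alpha}\alpha<4\,\frac{1-\rho^2}{\rho^2}\quad\text{(undirected)}.$$
At the same contraction factor, symmetry raises the network threshold for $(1-\alpha)/\alpha$ by a factor of exactly four.

**Remark 5.2.** Some of our examples have zero diagonal entries, whereas [1] counts each sensor as its own neighbor. Replacing every matrix $A$ by $(1-\eta)A+\eta J$ makes all entries positive and preserves the spectral bounds, though not the bounded degree. It changes each row of $A_{t,l}$ by at most $2l\eta$ in $\ell_1$ norm. For the examples of Theorems 4.1, 4.2 and 5.1, the right sides of (3) and (4) thus change by $O(\eta/\mu^2)$, uniformly in $t$. The lower bounds persist when $\eta$ is small enough in terms of $n$ and $L$.

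## VI. Concluding Remarks

The graph can be removed from the stability condition of [1] on fixed undirected networks, but the network size cannot be removed from its error bound. For a fixed forgetting factor above the excitation level $\nu^{1/p}$, the worst-case gain at a given spectral bound has growth exponent exactly $\kappa$. On bounded-degree expanders, optimal tuning leaves a gain of order $\log n/\log\log n$. For bounded signals, size-independent accuracy per sensor is governed by explicit thresholds.

Three questions remain. We have not removed the polylogarithmic factor in Theorem 4.1. At the critical forgetting factors, we have settled the moments of $P_{t,i}$ but not those of the errors. Our results also concern a common forgetting factor, and we do not know how far sensor-dependent factors can reduce the gain.
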